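# NORM CONVERGENCE AND CHATTERING OF AN EXACT PENALTY FUNCTION ALGORITHM ON SINGULAR ARCS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theory of the Mayne–Polak exact penalty function algorithm supplies accumulation points which are control measures. It does not say whether, on a singular arc, the iterates settle down or chatter, even when the optimal control is unique. We study this question for control-affine systems with commuting control vector fields, a fixed penalty parameter and exact search directions. We assume that the limit extremals satisfy the strengthened generalized Legendre–Clebsch condition of order one, that the control is scalar or the limit extremal is unique, and that the control set is a polytope or strictly convex, or the extremals are totally singular. We prove that the iterates are then relatively compact in $L_2$ whenever the optimality function and the distance between successive iterates tend to zero. One extra test in the line search ensures both. Two convex linear-quadratic examples with vector controls mark the limits of this result. In the first, of order one, the original algorithm chatters while its cost converges geometrically. In the second, of any order above one, the iterates chatter for a suitable sequence of step lengths tending to zero.

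## I. INTRODUCTION

The algorithm of Mayne and Polak [1] solves optimal control problems with control and terminal equality constraints. Without the terminal constraints it reduces to the conditional gradient method. Each iteration moves from the current control $u_i$ towards a control $v_i$ which minimizes a Hamiltonian and is typically bang-bang. Since the iterates need not have strong accumulation points, [1] follows Williamson and Polak [2] and takes limits in the sense of control measures. We ask which control measures the algorithm actually produces. The question matters on singular arcs. There the optimality conditions for a control-affine system see only the mean of a measure, and cannot distinguish the optimal control from an infinitely rapid oscillation around it.

The simplest example shows why there is a positive answer. Minimize $\frac12\int_0^1x^2dt$ subject to $\dot x=u$, $x(0)=0$, $|u|\le1$. The optimal control is zero. The gradient at $u_i$ is $\phi(t)=\int_t^1x(\tau)\,d\tau$, so that $\ddot\phi=-u_i$ and $v_i=-\operatorname{sgn}\phi$. Integrating over each interval on which $\phi$ has one sign gives

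$$\langle u_i,v_i\rangle_2=\int_0^1\ddot\phi\,\operatorname{sgn}\phi\;dt\le0 .$$

Hence $u_{i+1}=(1-\alpha_i)u_i+\alpha_iv_i$ satisfies

$$\|u_{i+1}\|_2^2\le(1-\alpha_i)^2\|u_i\|_2^2+\alpha_i^2 .\tag{1.1}$$

With $\alpha_i=1/(i+1)$ we obtain $\|u_i\|_2\le i^{-1/2}$, although the cost gives no bound on $\|u_i\|_2$. The oscillations of the search direction work against those of the current control. We shall show that this effect survives nonlinear dynamics, terminal constraints and mixtures of bang and singular arcs.

The argument has two weak points: the term $\alpha_i^2$ in (1.1), and the need for the control to appear in the *second* derivative of $\phi$. We shall show that both are real obstacles.

The known results on norm convergence of conditional gradient iterates exclude this situation. Xu [3] obtains weak convergence for strictly convex costs, and norm convergence under hypotheses such as uniform convexity of the cost or norm compactness of the constraint set. Dunn [4] and Kunisch and Walter [5] obtain it from growth conditions which make the optimal control the only solution of the linearized problem. This fails on a singular arc. Bolte, Combettes and Pauwels [6] give planar examples in which the iterates do not converge, but these need a nonunique minimizer. We know of no earlier proof of norm convergence on singular arcs for the unregularized method.

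Three of our tools are borrowed. The inequality above is Kato's [7]. Its use to determine the sign of a weak limit of products is in the spirit of compensated compactness [8]. Our examples move the iterate along an orthonormal sequence, as in Hundal's counterexample for alternating projections [9].

The problem and assumptions are stated in §II. The compactness theorem is proved in §III and applied to specific step length rules in §IV. The two examples are constructed in §V.

## II. THE PROBLEM AND ITS LIMIT EXTREMALS

We consider the problem

$$\min\{g^0(u)\mid g^j(u)=0,\ j=1,\dots,m,\ u\in G\},\tag{2.1}$$

where $G\triangleq\{u\in L_\infty^r[0,1]\mid u(t)\in\Omega\text{ a.e.}\}$, $g^j(u)\triangleq h^j(x^u(1))$, and $x^u$ solves

$$\dot x=f(x,u,t)\triangleq f_0(x,t)+\sum_{k=1}^ru^kf_k(x,t),\qquad x(0)=\xi.\tag{2.2}$$

We write $[X,Y]\triangleq Y_xX-X_xY$ for the Lie bracket, and $\rightharpoonup$ for weak convergence in $L_2$.

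**Assumption 1:** The set $\Omega$ is compact and convex, the $f_k$ are of class $C^3$, and the $h^j$ are of class $C^2$. The trajectories $x^u$, $u\in G$, exist on $[0,1]$ and are uniformly bounded. Moreover $[f_k,f_l]=0$ for $1\le k,l\le r$. ¤

The last condition is automatic if $r=1$, or if $f_1,\dots,f_r$ do not depend on $x$.

Fix $c>0$. As in [1], let $\gamma(u)\triangleq\max_{1\le j\le m}|g^j(u)|$ and $\tilde\gamma_c\triangleq g^0/c+\gamma$, and define the optimality function

$$\tilde\theta_c(u)\triangleq\min_{v\in G}\Big\{\tfrac1c\langle\nabla g^0(u),v-u\rangle_2+\max_{1\le j\le m}\big|g^j(u)+\langle\nabla g^j(u),v-u\rangle_2\big|\Big\}-\gamma(u).\tag{2.3}$$

Both maxima are zero if $m=0$. We study infinite sequences of the form

$$u_{i+1}=u_i+\alpha_is_i,\qquad s_i=v_i-u_i,\qquad\alpha_i\in[0,1],\tag{2.4}$$

where $u_0\in G$ and $v_i$ is any minimizer in (2.3) for $u=u_i$. In [1], $\alpha_i$ is the largest of $1,\beta,\beta^2,\dots$ satisfying the Armijo inequality

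$$\tilde\gamma_c(u_i+\alpha s_i)-\tilde\gamma_c(u_i)\le\alpha\tilde\theta_c(u_i)/4 .\tag{2.5}$$

The complete conceptual algorithm (Algorithm 1 of [1]) also raises $c$ whenever $\tilde\theta_c(u_i)+\gamma(u_i)/c>0$. If it does so only finitely often, its tail has the form (2.4).

For $u\in G$ and $\psi\in\mathbb R^m$, let $\lambda$ solve

$$\dot\lambda=-f_x(x^u,u,t)^T\lambda,\qquad\lambda(1)=\tfrac1c\nabla h^0(x^u(1))+\sum_j\psi^j\nabla h^j(x^u(1)).$$

The *switching function* $\phi$ of $(u,\psi)$ has components $\phi^k\triangleq\lambda^Tf_k(x^u,t)$. Thus $\phi=\nabla g^0(u)/c+\sum_j\psi^j\nabla g^j(u)$. For $p\in\mathbb R^r$ put

$$\sigma(p)\triangleq\min_{w\in\Omega}\langle p,w\rangle,\qquad\Omega[p]\triangleq\{w\in\Omega\mid\langle p,w\rangle=\sigma(p)\}.$$

Write the maximum in (2.3) as a maximum over the ball $\sum_j|\psi^j|\le1$ and apply the minimax theorem. This gives a $\psi_i$ in that ball such that the switching function $\phi_i$ of $(u_i,\psi_i)$ satisfies

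$$v_i(t)\in\Omega[\phi_i(t)]\quad\text{a.e.}\tag{2.6}$$

and $\tilde\theta_c(u_i)=\langle\phi_i,s_i\rangle_2+\sum_j\psi_i^jg^j(u_i)-\gamma(u_i)$. Consequently

$$0\le\int_0^1\big(\langle\phi_i,u_i\rangle-\sigma(\phi_i)\big)dt\le|\tilde\theta_c(u_i)|.\tag{2.7}$$

**Proposition 1:** Under Assumption 1 every switching function lies in $W^{2,\infty}$ and satisfies

$$\ddot\phi=a-Ku,\tag{2.8}$$

where the vector $a$ and the symmetric matrix $K$ are continuous functions of $(x^u(t),\lambda(t),t)$.

**Proof:** Put $DY\triangleq Y_t+[f_0,Y]$. For any vector field $Y$,

$$\frac d{dt}\lambda^TY=\lambda^T\Big(DY+\sum_lu^l[f_l,Y]\Big).$$

Since the control fields commute, $\dot\phi^k=\lambda^TDf_k$. A second differentiation gives (2.8), with $a^k=\lambda^TD^2f_k$ and $K_{kl}=-\lambda^T[f_l,Df_k]$. Applying the derivation $D$ to $[f_l,f_k]=0$ shows that $K$ is symmetric. ¤

Suppose that $u_i\rightharpoonup\bar u$ and $\psi_i\to\bar\psi$ along a subsequence. Because (2.2) is affine in $u$, the states and costates converge uniformly. So, therefore, do $\phi_i$, $a_i$ and $K_i$, and their limits are the functions $\phi,a,K$ belonging to $(\bar u,\bar\psi)$. If $\tilde\theta_c(u_i)\to0$, then (2.7) gives the minimum principle $\bar u(t)\in\Omega[\phi(t)]$ a.e. We call $(\bar u,\bar\psi)$ a *limit extremal*.

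Let $T(t)$ be the linear subspace parallel to the face $\Omega[\phi(t)]$, and let $\Pi(t)$ be the orthogonal projector onto it. The extremal is *singular* at $t$ if $T(t)\ne\{0\}$, and *totally singular* if $\phi\equiv0$.

**Assumption 2:** For each limit extremal, after a null set of times is discarded, only countably many of the faces $\Omega[\phi(t)]$ contain more than one point. ¤

This holds if $\Omega$ is a polytope (in particular if $r=1$), if $\Omega$ is strictly convex, or if the limit extremals are totally singular.

**Assumption 3:** There is a bounded measurable function $Q$, whose values are symmetric positive definite matrices, with the following property. For each limit extremal and almost every $t$, $\Pi K\Pi$ is a positive multiple of $\Pi Q\Pi$. ¤

Positive definiteness of $K(t)$ on $T(t)$ is the strengthened generalized Legendre–Clebsch condition of order one [10]. Assumption 3 adds a normalization, which is free in the two main cases.

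**Proposition 2:** Let Assumptions 1 and 2 hold. Suppose that, for each limit extremal, $K(t)$ is positive definite on $T(t)$ a.e. If $r=1$, or if there is only one limit extremal, then Assumption 3 holds.

**Proof:** Take $Q=1$ in the first case and $Q=\Pi K\Pi+I-\Pi$ in the second. ¤

We assume nothing about the number of singular arcs, their junctions, or the regularity of $\bar u$.

## III. CONVERGENCE IN NORM

In this section we show that the oscillations of $u_i$ and $v_i$ are asymptotically nonpositively correlated, and deduce that short steps damp them. We write $\langle y,z\rangle_Q\triangleq\int_0^1\langle Qy,z\rangle dt$, with norm $\|\cdot\|_Q$. We begin with the form of Kato's inequality that we need.

**Lemma 1:** Let $\phi\in W^{2,\infty}$, and let $v\in G$ satisfy $v(t)\in\Omega[\phi(t)]$ a.e. Then, in the sense of distributions on $(0,1)$,

$$(\sigma\circ\phi)''\le\langle\ddot\phi,v\rangle.\tag{3.1}$$

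**Proof:** For almost every $t$ we have $\sigma(\phi(t\pm h))\le\langle\phi(t\pm h),v(t)\rangle$, with equality when $h=0$. Hence

$$\sigma(\phi(t+h))-2\sigma(\phi(t))+\sigma(\phi(t-h))\le\langle\phi(t+h)-2\phi(t)+\phi(t-h),v(t)\rangle .$$

Multiply by $h^{-2}$ and by a nonnegative test function, integrate, and let $h\to0$. ¤

**Lemma 2:** Let Assumptions 1–3 hold, and let $\tilde\theta_c(u_i)\to0$. If $u_i\rightharpoonup\bar u$ along a subsequence, then along that subsequence

$$\limsup\,\langle u_i-\bar u,\,v_i-\bar u\rangle_Q\le0 .\tag{3.2}$$

**Proof:** Pass to a subsequence which attains the upper limit and along which

$$\psi_i\to\bar\psi,\qquad v_i\rightharpoonup\bar v,\qquad(v_i-\bar v)(u_i-\bar u)^T\rightharpoonup C .$$

Let $\phi,a,K,\Pi$ belong to $(\bar u,\bar\psi)$. The left side of (3.2) equals $\int_0^1\operatorname{tr}(QC)\,dt$, so it suffices to prove that $\operatorname{tr}(QC)\le0$ a.e.

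By (2.6) and (2.7), the nonnegative functions $\langle\phi,u_i\rangle-\sigma(\phi)$ and $\langle\phi,v_i\rangle-\sigma(\phi)$ tend to zero in $L_1$. Hence $\bar u(t)$ and $\bar v(t)$ lie in $\Omega[\phi(t)]$ a.e. Along a further subsequence, the distances of $u_i(t)$ and $v_i(t)$ from this face tend to zero a.e. It follows that

$$C=\Pi C\Pi\quad\text{a.e.}\tag{3.3}$$

In particular, $C=0$ wherever the face is a single point.

By (2.8) and Lemma 1,

$$(\sigma\circ\phi_i)''\le\langle a_i,v_i\rangle-\langle K_iu_i,v_i\rangle .$$

Put $S\triangleq\sigma\circ\phi$. Passing to the limit, and using $\ddot\phi=a-K\bar u$, we obtain

$$S''\le\langle\ddot\phi,\bar v\rangle-\operatorname{tr}(KC)\tag{3.4}$$

in the sense of distributions. The right side is bounded, so $S'$ has locally bounded variation. Its pointwise derivative is the density of the absolutely continuous part of $S''$, and therefore satisfies (3.4) a.e.

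Let $F$ be one of the countably many faces in Assumption 2, and let $Z\triangleq\{t\mid\Omega[\phi(t)]=F\}$. For each $w\in F$ we have $S=\langle\phi,w\rangle$ on $Z$. Two functions of locally bounded variation which agree a.e. on a measurable set have equal derivatives a.e. on that set. Applying this twice gives $S''=\langle\ddot\phi,w\rangle$ a.e. on $Z$.

By taking a countable dense set of points $w$, we may choose the exceptional null set independently of $w\in F$. We may then put $w=\bar v(t)$ in (3.4), which yields $\operatorname{tr}(KC)\le0$ a.e. on $Z$. By (3.3) and Assumption 3, $\operatorname{tr}(KC)$ is a positive multiple of $\operatorname{tr}(QC)$. This completes the proof. ¤

The sequence $\{u_i\}$ need not converge, even weakly, so we cannot simply iterate an inequality like (1.1). Instead we compare each iterate with one that lies a fixed path length behind it.

**Theorem 1:** Let Assumptions 1–3 hold for a sequence (2.4) with $\tilde\theta_c(u_i)\to0$. Let $d$ be the diameter of $G$ in $\|\cdot\|_Q$, and let $\delta\triangleq\limsup\|u_{i+1}-u_i\|_Q$.

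(i) If $u_i\rightharpoonup\bar u$ along a subsequence, then along that subsequence

$$\limsup\|u_i-\bar u\|_Q^2\le8d\delta .$$

(ii) If $\|u_{i+1}-u_i\|_2\to0$, then every weakly convergent subsequence converges in $L_2$. Thus $\{u_i\}$ is relatively compact in $L_2$, and all its accumulation points in the sense of control measures are ordinary controls.

**Proof:** We omit the subscript $Q$. If $\sum\|u_{i+1}-u_i\|$ converges, the sequence is Cauchy and (i) is immediate. Suppose therefore that the sum diverges. We shall use the fact that

$$z_k\rightharpoonup z\quad\text{implies}\quad\limsup\|z_k-z\|\le\limsup\|z_k\|,\tag{3.5}$$

which follows from $\|z_k-z\|^2=\|z_k\|^2-\|z\|^2+o(1)$.

Call a sequence of indices $\mathbf i=(i_k)$, $i_k\to\infty$, *settled* if $u_{i_k}$ has a weak limit $u_{\mathbf i}$ and $\|u_{i_k}-u_{\mathbf i}\|$ has a limit $\omega(\mathbf i)$. Every sequence of indices tending to infinity has a settled subsequence. Let $\omega_*\le d$ be the supremum of $\omega(\mathbf i)$ over all settled sequences. We must show that $\omega_*^2\le8d\delta$. For any settled $\mathbf l$, Lemma 2 gives

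$$\limsup\,\langle u_{l_k}-u_{\mathbf l},s_{l_k}\rangle\le-\omega(\mathbf l)^2.\tag{3.6}$$

Fix $\epsilon>\delta$. Suppose that $\mathbf i$ is settled and that $b\triangleq\omega(\mathbf i)^2-6\epsilon d$ is positive. Let $j_k$ be the largest index for which $\sum_{j_k\le l<i_k}\|u_{l+1}-u_l\|\ge\epsilon$. Then $j_k\to\infty$, and for large $k$

$$\epsilon\le\sum_{j_k\le l<i_k}\alpha_l\|s_l\|\le2\epsilon .\tag{3.7}$$

Passing to a subsequence, we may suppose that $\mathbf j$ is settled. Put $y_k\triangleq u_{j_k}-u_{\mathbf j}$. Let $l_k$ maximize $\langle y_k,s_l\rangle$ over $j_k\le l<i_k$. We may suppose that $\mathbf l$ is settled too. By (3.5) and (3.7),

$$\limsup\|y_k-(u_{l_k}-u_{\mathbf l})\|\le2\epsilon,\qquad|\omega(\mathbf l)-\omega(\mathbf i)|\le2\epsilon .$$

The second inequality gives $\omega(\mathbf l)^2\ge\omega(\mathbf i)^2-4\epsilon d$. Together with (3.6) and $\|s_l\|\le d$, this yields

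$$\limsup\,\langle y_k,s_{l_k}\rangle\le-\omega(\mathbf l)^2+2\epsilon d\le-b .$$

By (3.7), the step lengths with $j_k\le l<i_k$ add up to at least $\epsilon/d$. Hence

$$\limsup\,\langle y_k,u_{i_k}-u_{j_k}\rangle=\limsup\sum_{j_k\le l<i_k}\alpha_l\langle y_k,s_l\rangle\le-b\epsilon/d .$$

Using (3.5) once more, we obtain

$$\omega(\mathbf i)^2\le\limsup\|y_k+(u_{i_k}-u_{j_k})\|^2\le\omega_*^2-2b\epsilon/d+4\epsilon^2.\tag{3.8}$$

If $\omega_*^2>6\epsilon d$, we may let $\omega(\mathbf i)\to\omega_*$ in (3.8), and we find that $\omega_*^2-6\epsilon d\le2\epsilon d$. So $\omega_*^2\le8\epsilon d$ in every case. Letting $\epsilon\downarrow\delta$ proves (i).

In case (ii) we have $\delta=0$. Since $Q(t)$ is positive definite and $\Omega$ is bounded, convergence in $\|\cdot\|_Q$ implies convergence in measure, and hence in $L_2$. The set $G$ is weakly compact, so $\{u_i\}$ is relatively compact in $L_2$. Finally, a subsequence converging in the sense of control measures converges weakly to the mean of its limit. It then converges in $L_2$, so the limit is concentrated at that mean. ¤

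## IV. STEP LENGTH RULES

We now show how to meet the hypotheses of Theorem 1(ii). Under Assumption 1, the second derivatives of the $g^j$ along segments of $G$ are uniformly bounded. By Taylor's formula and the convexity of the maximum, there is a constant $\Lambda>0$ such that

$$\tilde\gamma_c(u_i+\alpha s_i)\le\tilde\gamma_c(u_i)+\alpha\tilde\theta_c(u_i)+\Lambda\alpha^2,\qquad\alpha\in[0,1].\tag{4.1}$$

The following subalgorithm differs from that of [1] only in the test (4.2).

**Subalgorithm 1.**

**Data:** $u_0\in G$, $\beta\in(0,1)$, $c>0$, and a continuous, strictly increasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$.

**Step 0:** Put $i=0$.

**Step 1:** Solve (2.3) at $u_i$ to obtain $\tilde\theta_c(u_i)$ and $s_i$. Stop if $\tilde\theta_c(u_i)=0$.

**Step 2:** Let $\alpha_i$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ which satisfies both (2.5) and

$$\alpha\|s_i\|_2\le\rho(|\tilde\theta_c(u_i)|).\tag{4.2}$$

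**Step 3:** Put $u_{i+1}=u_i+\alpha_is_i$, increase $i$ by one, and return to Step 1. ¤

**Theorem 2:** Under Assumption 1, every infinite sequence constructed by Subalgorithm 1 satisfies $\tilde\theta_c(u_i)\to0$ and $\|u_{i+1}-u_i\|_2\to0$. If Assumptions 2 and 3 also hold, the sequence is relatively compact in $L_2$, and each of its $L_2$ accumulation points $\bar u$ satisfies $\tilde\theta_c(\bar u)=0$.

**Proof:** Write $\theta_i\triangleq|\tilde\theta_c(u_i)|$. By (4.1),

$$\alpha_i\ge\beta\min\{1,\ 3\theta_i/(4\Lambda),\ \rho(\theta_i)/\operatorname{diam}\Omega\}.$$

Since $\tilde\gamma_c$ is bounded on $G$, (2.5) gives $\sum\alpha_i\theta_i<\infty$. Hence $\theta_i\to0$, and then $\|u_{i+1}-u_i\|_2\to0$ by (4.2). The rest follows from Theorem 1 and the $L_2$ continuity of $\tilde\theta_c$ on $G$. ¤

For convex problems we obtain a necessary and sufficient condition. Consider

$$\dot y=A(t)y+B(t)u,\qquad g^0(u)=\int_0^1L(y,t)\,dt+\ell(y(1)),\tag{4.3}$$

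with $y(0)$ given and with affine constraints on $y(1)$. Here $A,B,L$ are of class $C^3$, $\ell$ is of class $C^2$, and $\Omega$ is compact and convex.

**Theorem 3:** Consider problem (4.3), and suppose that:

(a) $g^0$ is convex, and $\tilde\gamma_c$ has a unique minimizer $\hat u$ on $G$;

(b) $B^TL_{yy}B$ is positive definite along the trajectory of $\hat u$;

(c) $\Omega$ is a polytope, or $\Omega$ is strictly convex, or $\hat u(t)\in\operatorname{int}\Omega$ a.e.

Then a sequence (2.4) with $\tilde\theta_c(u_i)\to0$ converges to $\hat u$ in $L_2$ if and only if $\|u_{i+1}-u_i\|_2\to0$. In particular, $u_i\to\hat u$ in $L_2$ for Subalgorithm 1, and for any step lengths with $\alpha_i\to0$ and $\sum\alpha_i=\infty$.

**Proof:** Adjoin the running cost as a state. Its costate is the constant $1/c$, and Proposition 1 gives $K=B^TL_{yy}B/c$. Let $\mathcal E(u)\triangleq\tilde\gamma_c(u)-\tilde\gamma_c(\hat u)$. Putting $v=\hat u$ in (2.3) and using convexity, we get $\mathcal E(u)\le|\tilde\theta_c(u)|$. Since $\tilde\gamma_c$ is weakly continuous, $\tilde\theta_c(u_i)\to0$ implies $u_i\rightharpoonup\hat u$.

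All limit extremals therefore have the same $K$, and Assumption 3 holds with $Q=K$. Assumption 2 follows from (c), since $\hat u(t)\in\operatorname{int}\Omega$ forces $\phi(t)=0$. Theorem 1 now gives sufficiency, and necessity is obvious.

For the last assertion, (4.1) gives

$$\mathcal E(u_{i+1})\le(1-\alpha_i)\mathcal E(u_i)+\Lambda\alpha_i^2 .$$

So $\mathcal E(u_i)\to0$ if $\alpha_i\to0$ and $\sum\alpha_i=\infty$. It also gives $|\tilde\theta_c(u_i)|\le\mathcal E(u_i)/\alpha+\Lambda\alpha$ for every $\alpha\in(0,1]$. Hence $\tilde\theta_c(u_i)\to0$. ¤

## V. TWO EXAMPLES OF CHATTERING

Both examples use one family of problems. Controls take values in $\mathbb C^J$, regarded as $\mathbb R^{2J}$. Write $E(\tau)\triangleq\exp(2\pi\sqrt{-1}\,\tau)$ and $U_n\triangleq\int_0^1u(t)E(-nt)\,dt$. For an integer $q\ge1$, problem $P^q$ is to minimize

$$g^0(u)\triangleq\frac12\sum_{n\ne0}\frac{|U_n|^2}{(2\pi n)^{2q}}\qquad\text{subject to}\qquad\int_0^1u\,dt=0,\quad u\in G.\tag{5.1}$$

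The Appendix shows that this is a linear-quadratic problem of the form (4.3) for a chain of $q$ integrators. Our sets $\Omega$ contain the origin in their interior. Thus $\hat u=0$ is the unique solution of $P^q$, and the unique minimizer of $\tilde\gamma_c$ for every $c>0$. It is totally singular, and it satisfies the strengthened generalized Legendre–Clebsch condition of order $q$.

Let $u$ be feasible, that is, of mean zero. Suppose that some $v\in G$ of mean zero satisfies

$$v(t)\in\Omega[\nabla g^0(u)(t)]\quad\text{a.e.}\tag{5.2}$$

Then the minimizers in (2.3) are exactly the controls of mean zero satisfying (5.2), because these minimize both terms in the braces. For such a $v$, expanding the quadratic $g^0$ shows that a step $\alpha>0$ satisfies (2.5) if and only if

$$\alpha\le\alpha^*\triangleq\frac32\cdot\frac{\langle\nabla g^0(u),u-v\rangle_2}{2g^0(v-u)}.\tag{5.3}$$

Fix an integer $N\ge3$, and put $M\triangleq16/21$ and $\nu\triangleq N^{-2q}$. Let $e_j$ be the coordinate vectors of $\mathbb C^J$, indexed modulo $J$, and define

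$$w_n(t)\triangleq E(N^nt)\,e_n,\qquad\mu_n\triangleq(2\pi N^n)^{-2q},\qquad n=0,1,2,\dots$$

The $w_n$ are orthonormal and have mean zero. For real $a_l$,

$$\nabla g^0\Big(\sum_la_lw_{n+l}\Big)=\mu_n\sum_l\nu^la_lw_{n+l}.\tag{5.4}$$

We build $\Omega$ from the closed curves

$$\Gamma_j(\tau)\triangleq-E(\tau)e_j+ME(N\tau)e_{j+1}+ME(N^2\tau)e_{j+2}.$$

They satisfy $\Gamma_n(N^nt)=-w_n(t)+Mw_{n+1}(t)+Mw_{n+2}(t)$. So a step towards this control reduces the mode $w_n$ and feeds two faster modes, which cost less.

If $p=\sum_{l=0}^2\nu^la_lE(N^l\tau)e_{j+l}$, the inequality $1-\cos kx\le k^2(1-\cos x)$, valid for integers $k$, gives

$$\langle p,\Gamma_j(\tau')-\Gamma_j(\tau)\rangle\ge\big(a_0-\nu N^2|a_1|-\nu^2N^4|a_2|\big)\big(1-\cos2\pi(\tau'-\tau)\big).\tag{5.5}$$

Both examples start from $u_0\triangleq\frac13w_0+\frac4{21}w_1$, whose values lie in the Euclidean ball $\mathcal B$ of radius $M$ about the origin.

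**Theorem 4:** Let $q=1$ and $J=N=3$, and let $\Omega\subset\mathbb R^6$ be the convex hull of $\mathcal B\cup\Gamma_0\cup\Gamma_1\cup\Gamma_2$. Apply Algorithm 1 of [1] to $P^1$, starting from $u_0$, with $\beta=1/2$ and any $c>0$. Then $c$ is never raised, every search direction is unique, and

$$u_i=\tfrac13w_i+\tfrac4{21}w_{i+1}\qquad\text{for all }i.\tag{5.6}$$

Thus $g^0(u_i)=9^{-i}g^0(u_0)$ and $u_i\rightharpoonup\hat u=0$, but $\|u_i\|_2=\sqrt{65}/21$ for all $i$. No accumulation point in the sense of control measures is an ordinary control.

**Proof:** Suppose that (5.6) holds for some $i$. Since $\gamma(u_i)=0$ and $\tilde\theta_c\le0$, the parameter $c$ is not raised. Put $\tau=3^it$. By (5.4), $\nabla g^0(u_i)(t)=\mu_ip$, where

$$p=\tfrac13E(\tau)e_i+\tfrac4{189}E(3\tau)e_{i+1}.$$

In (5.5) the first factor is $\frac13-\frac4{21}>0$. Hence $\Gamma_i(\tau)$ is the only minimizer of $\langle p,\cdot\rangle$ on $\Gamma_i$, and the value there is at most $-\frac13+\frac4{189}=-\frac{59}{189}$.

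At a point of $\mathcal B$ or of the other two curves, coordinate $i$ has modulus at most $M$ and coordinate $i+1$ has modulus at most $1$. The value there is at least $-\frac M3-\frac4{189}=-\frac{52}{189}$. Therefore $\Omega[p]=\{\Gamma_i(\tau)\}$, and the unique minimizer in (2.3) is

$$v_i=-w_i+Mw_{i+1}+Mw_{i+2}.$$

It follows that $s_i=-\frac43w_i+\frac47w_{i+1}+\frac{16}{21}w_{i+2}$, and

$$-\langle\nabla g^0(u_i),s_i\rangle_2=\mu_i\Big(\frac49-\frac{16}{1323}\Big),\qquad2g^0(s_i)=\mu_i\Big(\frac{16}9+\frac{16}{441}+\frac{256}{35721}\Big).$$

By (5.3), $0.35<\alpha^*<0.36$. The steps $1$ and $\frac12$ are rejected, and $\frac14$ is accepted. Hence

$$u_{i+1}=u_i+\tfrac14s_i=\tfrac13w_{i+1}+\tfrac4{21}w_{i+2},$$

which proves (5.6). If a subsequence converged to an ordinary control in the sense of control measures, it would converge in $L_2$. This is impossible, since $u_i\rightharpoonup0$ and $\|u_i\|_2$ is a positive constant. ¤

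This problem satisfies all the hypotheses (a)–(c) of Theorem 3. Adding the test (4.2) therefore makes the iterates converge to $\hat u$ in $L_2$ from every initial control.

We turn to higher orders, where short steps are not enough. From now on $q\ge2$, $J=4$ and $N=100$, so that $\nu\le10^{-8}$. Put $\eta\triangleq10^{-3}$ and

$$C_j\triangleq\{\Gamma_j(\tau)+\zeta e_{j+3}\mid\tau\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|\le M\}.$$

Let $\Omega\subset\mathbb R^8$ be the convex hull of $\mathcal B\cup C_0\cup\dots\cup C_3$. Each coordinate of each point of $\Omega$ has modulus at most $1$.

**Lemma 3:** Let $u=\sum_{l=0}^3a_lw_{n+l}\in G$, where the $a_l$ are real, $a_0>0$ and $a_1\ge1/8$. Then the minimizer of least norm in (2.3) is $v=\sum_{l=0}^3b_lw_{n+l}$, where the $b_l$ are real, $|b_l|\le1$ and $b_0\le-M$. If moreover $a_0\ge\eta$ and $a_3=0$, then $b=(-1,M,M,0)$.

**Proof:** By cyclic symmetry we may take $n\equiv0$ modulo $4$. Let $R_\tau$ be the isometry which multiplies coordinate $l$ by $E(N^l\tau)$, for $l=0,\dots,3$. Let $p\triangleq(a_0,\nu a_1,\nu^2a_2,\nu^3a_3)$. By (5.4),

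$$\nabla g^0(u)(t)=\mu_nR_\tau p,\qquad\tau=N^nt .$$

The set $C_0\cup C_1$ is invariant under every $R_\tau$ and under complex conjugation.

The point $z^*=(-M,-1,M,M)$ lies in $C_1$, and $\langle p,z^*\rangle\le-Ma_0-\nu a_1+2\nu^2$. Suppose that all coordinates of $z$ have modulus at most $1$, that $\operatorname{Re}z_0\ge-M$, and that $|z_1|\le M$. Since $(1-M)a_1>4\nu$,

$$\langle p,z\rangle\ge-Ma_0-M\nu a_1-2\nu^2>\langle p,z^*\rangle.\tag{5.7}$$

This applies to every point of $R_{-\tau}(\mathcal B\cup C_2\cup C_3)$. Hence $\Omega[R_\tau p]=R_\tau F$, where $F$ is the convex hull of the minimizers of $\langle p,\cdot\rangle$ on $C_0\cup C_1$.

A minimizer in $C_0$ has $\operatorname{Re}z_0<-M$, by (5.7). A minimizer in $C_1$ has $z_0=-M$, because $a_0>0$. The set $F$ is invariant under conjugation, so its point $b$ of least norm is real, and $b_0\le-M$. The control $v(t)=R_{N^nt}b$ has mean zero and is the pointwise least norm solution of (5.2). This proves the first assertion.

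Now let $a_0\ge\eta$ and $a_3=0$. Since $\eta>\nu N^2+\nu^2N^4$, (5.5) shows that the minimizers on $C_0$ are the points $(-1,M,M,\zeta)$ with $|\zeta|\le M$. Their value is at most $-a_0+2\nu$. On $C_1$ the value is at least $-Ma_0-2\nu$, which is larger because $(1-M)\eta>4\nu$. Hence $b=(-1,M,M,0)$. ¤

**Theorem 5:** Let $q\ge2$, let $\Omega\subset\mathbb R^8$ be as above, and let $c>0$. In (2.4), start from $u_0$ and always take for $v_i$ the minimizer of least norm. There are step lengths which satisfy (2.5), with $\alpha_i\to0$ and $\sum\alpha_i=\infty$, for which

$$\tilde\theta_c(u_i)\to0,\qquad u_i\rightharpoonup\hat u=0,\qquad\|u_i\|_2\ge1/8\quad\text{for all }i.$$

No accumulation point in the sense of control measures is an ordinary control.

**Proof:** We group the iterations into stages $n=0,1,2,\dots$. Throughout stage $n$ the control has the form $\sum_{l=0}^3a_lw_{n+l}$. At the start of the stage we require

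$$a_0\ge1/4,\qquad a_1\ge1/7,\qquad|a_2|\le3\eta,\qquad a_3=0.\tag{5.8}$$

The control $u_0$ satisfies this for $n=0$. Put $\bar\alpha_n\triangleq\nu/(300+n)$. Each stage has two phases.

(a) While $a_0>\eta$, take $\alpha=\min\{\bar\alpha_n,(a_0-\eta)/(a_0+1)\}$. By Lemma 3, the vector $a$ moves along a straight line towards $(-1,M,M,0)$, so $a_1$ remains at least $1/7$. After finitely many steps $a_0=\eta$. At that point

$$a=\kappa a^{\rm start}+(1-\kappa)(-1,M,M,0),\qquad\kappa=\frac{1+\eta}{1+a_0^{\rm start}}\le0.801 .$$

Consequently $a_3=0$ and

$$a_1\ge0.801/7+0.199M>0.266,\qquad a_2\ge0.199M-3\eta>0.148 .$$

(b) While $a_0>0$, take $\alpha=\min\{\bar\alpha_n,a_0/(a_0-b_0)\}$. Each step lowers $a_0$ by at least $M\alpha$, so the step lengths of this phase add up to at most $\eta/M$. Each other coefficient therefore changes by at most $2\eta/M<3\eta$. In particular, Lemma 3 remains applicable. After finitely many steps,

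$$a_0=0,\qquad a_1>0.263,\qquad a_2>0.145>1/7,\qquad|a_3|\le3\eta .$$

This is (5.8) for stage $n+1$.

Clearly $\alpha_i\to0$. In each stage $a_0$ falls from at least $1/4$ to zero, and a step of length $\alpha$ lowers it by at most $2\alpha$. Hence $\sum\alpha_i=\infty$.

Throughout stage $n$, since $0\in\Omega$ and $a_1\ge1/8$,

$$\langle\nabla g^0(u),u-v\rangle_2\ge\langle\nabla g^0(u),u\rangle_2\ge\mu_n\nu/64,\qquad2g^0(v-u)\le5\mu_n .$$

Thus $\alpha^*>\nu/300$ in (5.3), and every step satisfies (2.5).

By (5.4), $\nabla g^0(u_i)\to0$, so $\tilde\theta_c(u_i)\to0$. Finally $u_i\rightharpoonup0$ by orthonormality, while $\|u_i\|_2\ge a_1\ge1/8$. The last assertion follows as in Theorem 4. ¤

## VI. CONCLUSION

Under Assumptions 1–3, the variance of any control measure produced by the algorithm is bounded by a constant times the limiting distance between successive iterates. One extra test in the line search makes that distance tend to zero, and ordinary controls then suffice for the convergence theory. For the convex problems of Theorem 3 the condition is both necessary and sufficient for convergence in $L_2$. The Armijo rule alone does not guarantee it, and for singular arcs of higher order it is no longer sufficient.

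Both examples use vector controls and exact cancellations. We do not know whether they have scalar analogues, or whether chattering can persist under perturbation of the initial control. We have not treated noncommuting control fields or approximately computed search directions.

## APPENDIX

We verify that (5.1) has the form (4.3). Let $y^{(q)}=u$ with zero initial conditions, and put

$$\tilde y(t)\triangleq\sum_{n\ne0}\frac{U_nE(nt)}{(2\pi\sqrt{-1}\,n)^q}.$$

Then $g^0(u)=\frac12\|\tilde y\|_2^2$ and $\tilde y^{(q)}=u-U_0$. Hence $z\triangleq y-\tilde y$ is a polynomial of degree at most $q$. Since $\tilde y$ has mean zero and its derivatives of order less than $q$ are periodic, $z$ is determined by the $q+1$ conditions

$$\int_0^1z\,dt=\int_0^1y\,dt,\qquad z^{(l)}(1)-z^{(l)}(0)=y^{(l)}(1),\quad0\le l<q .$$

Adjoin states $m_0,\dots,m_q$, with $\dot m_l=t^ly$ and $m_l(0)=0$. Then

$$g^0(u)=\tfrac12\int_0^1|y|^2dt-\langle y,z\rangle_2+\tfrac12\|z\|_2^2 ,$$

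and the last two terms are a quadratic form in the terminal values of the states $y^{(l)}$ and $m_l$. The constraint in (5.1) is $y^{(q-1)}(1)=0$. This is the form (4.3), with $L=\frac12|y|^2$.

For $q=1$ we have $B^TL_{yy}B=I$, so hypothesis (b) of Theorem 3 holds. For general $q$, the switching function $\phi=\nabla g^0(u)/c+\psi$ satisfies

$$(-1)^q\phi^{(2q)}=(u-U_0)/c .$$

The control first appears in the derivative of order $2q$, with the sign required by the strengthened generalized Legendre–Clebsch condition of order $q$.
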